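\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Risk}{\mathcal R}
\newcommand{\gMF}{\gamma_{\mathrm{MF}}}
\newcommand{\gNTK}{\gamma_{\mathrm{NTK}}}

\title{How Fast Can Shallow Neural Networks Learn Features?\\
{\large Speed limits for mean field training inside Barron space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that mean field training of a two-layer ReLU network from a diffuse initialization cannot decrease the population risk at an order faster than $t^{-3}$ for \emph{any} target function which forces the neurons to concentrate. For Gaussian or spherical data and targets with two square integrable derivatives, the limit is $t^{-2}$. Examples on the sphere show that both exponents are optimal. For spherical data and smooth initialization, we also show that every decay exponent above $3$ is matched by the neural tangent kernel. In this range, feature learning never improves the exponent.
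\end{abstract}

\section{Introduction}

An infinitely wide two-layer network with activation $\sigma(s)=\max\{s,0\}$ has the form
\[
f_\pi(x)=\int a\,\sigma(w^Tx+b)\,\pi(\d a\otimes \d w\otimes \d b),
\]
where $\pi$ is a probability measure with finite second moments. These functions make up Barron space \cite{Bar93,Bac17,EMW19}. In mean field training \cite{CB18,MMN18}, the measure $\pi_t$ follows the $2$-Wasserstein gradient flow of the population risk
\[
\Risk(\pi)=\frac12\int (f_\pi-f^*)^2\,\d\P .
\]
If the inner weights $z=(w,b)$ are instead frozen at the uniform probability measure $\tau$ on the unit sphere $S\subset\R^{d+1}$, one obtains the much smaller random feature classes
\[
\A^p=\left\{x\mapsto\int_S u(w,b)\,\sigma(w^Tx+b)\,\d\tau\;\middle|\;u\in L^p(\tau)\right\},\qquad 1\le p\le\infty .
\]
Functions which agree $\P$-almost everywhere are identified. The class $\A^2$ is the reproducing kernel Hilbert space of the random feature model.

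Wojtowytsch and E \cite{WE20} used the gap between Barron space and Lipschitz functions to find a target for which the risk decays no faster than $t^{-4/(d-2)}$. Their argument bounds the speed at which the Barron norm can grow, so it gives no information on targets which lie in Barron space. For such targets, their experiments show rates of roughly $t^{-1.5}$ to $t^{-2}$, even in high dimension. In an appendix, they point out that a second gap, between $\A^2$ and Barron space, slows down random feature models.

We ask whether this second gap also slows down the neural network itself. It does, and for every single target in the gap.

\begin{theorem}\label{thm cube}
Let $\P$ be the uniform distribution on a cube in $\R^d$. Initialize $(w,b)$ uniformly on $S$ and, independently, $a$ uniformly on $\{-1,1\}$ or on $[-1,1]$. Then every bounded target $f^*\notin\A^2$ satisfies
\[
\limsup_{t\to\infty}\big[t^\gamma\,\Risk(\pi_t)\big]=\infty\qquad\text{for all }\gamma>3 .
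\]
\end{theorem}

The obstruction is that neurons must crowd together to represent such a target, while the force which pushes them together fades with the risk. To state a more precise result, we consider three data distributions:
\begin{itemize}
\item[(C)] the uniform distribution on a cube in $\R^d$,
\item[(G)] the standard Gaussian distribution on $\R^d$,
\item[(S)] the uniform distribution on $S$, with neurons $a\,\sigma(z^Tx)$ which have no separate bias.
\end{itemize}
Targets are always measurable and grow at most linearly. We call $f^*$ \emph{singular} if $f^*\notin\A^1$. Examples are all targets which are not continuously differentiable and, in case (G), all non-affine targets which depend on fewer than $d$ linear coordinates (Lemma \ref{lem singular}). We call $f^*$ \emph{$H^2$-regular} if $f^*\in H^2(S)$ in case (S), and if $(1+|x|^2)^2D^2f^*\in L^2(\P)$ in case (G).

As in \cite{Woj20}, the initial distribution is concentrated on the cone $\{|a|\le|z|,\ z\ne0\}$. Let $Y=\{-1,1\}$ or $Y=[-1,1]$, and let $\lambda$ be the uniform probability measure on $M=Y\times S$. We call $\pi_0$ \emph{diffuse} if the image of $|z|^2\pi_0$ under $(a,z)\mapsto(a,z)/|z|$ has a density $\rho_0$ with respect to $\lambda$. It has \emph{finite entropy} if also $\int\rho_0\log\rho_0\,\d\lambda<\infty$. In Theorem \ref{thm cube} we have $\rho_0\equiv1$, so that theorem follows from part (a) of the next one.

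\begin{theorem}\label{thm main}
Let $\pi_0$ be diffuse.
\begin{enumerate}
\item[(a)] For data (C), (G) or (S), every singular target satisfies
\[
\int_0^\infty\Risk(\pi_t)^{1/3}\,\d t=\infty .
\]
If $\rho_0$ is bounded, the same holds for every $f^*\notin\A^\infty$.
\item[(b)] For data (G) or (S) and $\pi_0$ of finite entropy, every singular $H^2$-regular target satisfies
\[
\int_0^\infty\Risk(\pi_t)^{1/2}\,\d t=\infty .
\]
\end{enumerate}
\end{theorem}

For instance, $\tanh(x_1)$ cannot be learned from Gaussian data in dimension $d\ge2$ at any rate $t^{-\gamma}$ with $\gamma>2$. Neither power in Theorem \ref{thm main} can be increased for singular targets. To show this, let $U$ be uniform on the unit sphere of $\R^k$ and set
\[
f_k^*(x)=c_k\sqrt{x_1^2+\dots+x_k^2},\qquad c_k=\tfrac12\,\E|U_1|,\qquad 1\le k\le d .
\]
For data (S), these are singular Barron functions. They are $H^2$-regular if $k\ge3$.

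\begin{theorem}\label{thm sharp}
Consider data (S).
\begin{enumerate}
\item[(a)] For $f^*=f_1^*$ and every $d\ge1$, there is a diffuse initialization of finite entropy such that
\[
\Risk(\pi_t)\le C\,t^{-3}\log^2t\qquad\text{for }t\ge2 .
\]
\item[(b)] Let $f^*=f_k^*$, and initialize with $a=1$ and $z\sim\tau$. Then $\Risk(\pi_t)\le C(1+t)^{-2}$ and $\int_0^\infty\Risk(\pi_t)^{1/2}\,\d t=\infty$. If $k\ge3$, then also $\Risk(\pi_t)\ge c\,(1+t)^{-2}$ for some $c>0$.
\end{enumerate}
\end{theorem}

Finally, we describe what happens beyond the speed limit. Let $\gMF$ be the supremum of all $\gamma$ such that $\Risk(\pi_t)=O(t^{-\gamma})$. Define $\gNTK$ in the same way for the neural tangent kernel flow \cite{JGH18}, i.e.\ the linearization of training at $\rho_0\equiv1$.

\begin{theorem}\label{thm ntk}
Consider data (S) and a diffuse initialization with $\rho_0\in C^\infty(M)$. If $\Risk(\pi_t)=O(t^{-\gamma})$ for some $\gamma>3$, then $f^*\in H^s(S)$ for all $s<\gamma(d+1)/2$. Consequently, every target satisfies
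\[
\gMF\le\max\{3,\gNTK\}.
\]
\end{theorem}

Thus the regularity of the target which fast training requires grows linearly in $d$. Below the threshold, the situation is very different: for $f_1^*$, Theorem \ref{thm sharp}(b) gives $\gMF=2$ in every dimension, whereas $\gNTK\le3/(d+1)$.

After a review of related work, Section \ref{sec background} rewrites training as a transport equation on $M$. Theorem \ref{thm main} is proved in Section \ref{sec limits} and Theorem \ref{thm sharp} in Section \ref{sec examples}. Section \ref{sec discussion} contains consequences and the questions which we leave open. The comparison with kernels in Theorem \ref{thm ntk} is carried out in the appendix.

\subsection{Previous Work}

Na and Yang \cite{NY25} extend the lower bound of \cite{WE20} to $C^r$ targets with $r<d/2$. Both works allow arbitrary initializations, and both construct one hard target outside Barron space. We need a diffuse initialization, and in return obtain bounds for each given target, including explicit Barron functions.

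For a single teacher neuron and Gaussian data, one student neuron can converge exponentially fast \cite{YS20}. Xu and Du \cite{XD23} show that finitely many students, at least two, converge at the exact rate $t^{-3}$ when the outer weights are fixed. The exponent $3$ in Theorem \ref{thm main}(a) has the same origin, namely the cubic cost of smearing out a kink. Our bound holds for all singular targets and for trained outer weights of both signs. In Section \ref{sec examples}, we follow Zhou, Ge and Jin \cite{ZGJ21} and \cite{XD23} in testing the gradient against a contraction towards the teacher, and in controlling the spread of the neurons by test functions.

Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF26} prove local convergence on the sphere. For odd $d$, an integer $s\ge d+3$ and even targets in $H^s$ with positive weight density, they obtain the rate $t^{-2(s-1)/(d+1)}$. They discuss optimality for a related model by linearizing at the uniform measure. Theorem \ref{thm ntk} is a converse for the nonlinear flow and needs no closeness assumption. In the range above $3$, it shows that their exponent is optimal up to one derivative. Like them, we propagate Sobolev norms of the weight density.

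Glasgow and Bruna \cite{GB26} use the hypothesis $\int\Risk^{1/2}\,\d t<\infty$ to control the stability of neuron trajectories for smooth activations, and deduce propagation of chaos uniformly in time. We turn this kind of estimate into an obstruction. That a time integrable velocity gradient preserves regularity is classical in fluid mechanics \cite{BKM84}. Differentiating the entropy along the gradient flow of another functional is the flow interchange idea of \cite{MMS09}. Lin and Rigollet \cite{LR26} use an entropy inequality to prove \emph{upper} bounds for interaction energies with uniform target.

\section{Background}\label{sec background}

\subsection{Why the Sphere?}

Homogeneity allows us to treat the three data distributions together. In cases (C) and (G), set $\xi=(x,1)/|(x,1)|\in S$ and identify a function $F$ on $\R^d$ with $f(\xi)=F(x)/|(x,1)|$. In case (S), set $\xi=x$. Then targets become bounded, $f_\pi(\xi)=\int a\,\sigma(z\cdot\xi)\,\d\pi$ is defined on all of $S$, and
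\[
\Risk(t):=\Risk(\pi_t)=\tfrac12\|r_t\|^2,\qquad r_t=f^*-f_t,\qquad f_t=f_{\pi_t},\qquad \|r\|^2=\int_Sr^2q\,\d\tau .
\]
Here $q\equiv1$ in case (S). Otherwise $q$ is a constant multiple of $|(x,1)|^{d+3}\frac{\d\P}{\d x}$ on the upper hemisphere, and zero elsewhere. In case (G), the function $\sqrt q$ is smooth on $S$.

We write $\nabla,\Delta$ for derivatives on $S$ and $\nabla_z$ for the Euclidean gradient. Constants $c,C>0$ do not depend on time. In case (G), the formula $(\Delta+d)f=|(x,1)|\,(\Delta_xF+x^TD^2F\,x)$ shows that $H^2$-regular targets satisfy $\|\Delta f^*\|<\infty$, with the Laplacian taken on $\{q>0\}$.

For $u\in L^1(\tau)$, define
\begin{equation}\label{eq T}
Tu(z)=\int_Su(\xi)\,\sigma(z\cdot\xi)\,\d\tau(\xi),\qquad\text{so that}\qquad\nabla_zTu(z)=\int_{\{z\cdot\xi>0\}}u(\xi)\,\xi\,\d\tau(\xi).
\end{equation}
Then $\A^p=T(L^p)$. The operator $T$ commutes with rotations and maps $L^\infty$ boundedly to $W^{2,\infty}(S)$. The gradient flow transports $\pi_0$ along the solutions $\theta=(a,z)$ of
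\[
\dot a=g_t(z),\qquad\dot z=a\,\nabla_zg_t(z),\qquad g_t=T(r_tq),
\]
and its dissipation is $\D=-\dot\Risk=\int|\dot\theta|^2\,\d\pi_t$. Since $|z|^2-a^2$ is conserved, the cone is invariant. On the cone, the vector field is Lipschitz with constant $C\sup|r_t|$, so Picard iteration in $L^2(\pi_0)$ gives a unique solution; compare \cite{Woj20}. The solution is global and never reaches $z=0$, because \eqref{eq T} implies
\begin{equation}\label{eq C1}
|g_t|+|\nabla_zg_t|\le C\,\Risk(t)^{1/2}\qquad\text{on }S.
\end{equation}

In the variables $(y,\omega)=(a,z)/|z|\in M$, the equations read
\[
(\dot y,\dot\omega)=v_t(y,\omega):=\big((1-y^2)\,g_t(\omega),\;y\,\nabla g_t(\omega)\big),\qquad\frac{\d}{\d t}\log|z|^2=2y\,g_t(\omega).
\]
Let $X_t:M\to M$ be the flow of $v$, and let $\mu_t$ be the image of $|z|^2\pi_t$ on $M$. Then
\begin{equation}\label{eq lagrange}
\mu_t=(X_t)_\sharp(W_t\,\mu_0),\qquad W_t=\exp\int_0^t(2yg_s)\circ X_s\,\d s,\qquad f_t(\xi)=\int_My\,\sigma(\omega\cdot\xi)\,\d\mu_t .
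\end{equation}
If $\mu_0=\rho_0\lambda$, then $\mu_t=\rho_t\lambda$, and $f_t=Tu_t$ where $u_t$ is the average of $y\rho_t$ over $Y$. When $g_t\in C^2(S)$ with locally bounded norm, Liouville's formula gives
\begin{equation}\label{eq liouville}
\rho_t\circ X_t=\rho_0\exp\int_0^t\chi_s\circ X_s\,\d s,\qquad\chi_t=2yg_t-\operatorname{div}v_t=y\,(c_Y\,g_t-\Delta g_t).
\end{equation}
Here $c_Y=2$ if $Y=\{-1,1\}$ and $c_Y=4$ if $Y=[-1,1]$.

\subsection{Convergence of Individual Neurons}

\begin{lemma}\label{lem converge}
Assume that $\int_0^\infty\Risk^{1/2}\,\d t<\infty$. Then $X_t\to X_\infty$ and $W_t\to W_\infty$ uniformly, and $c\le W_t\le C$. The measures $\mu_t$ converge weakly to $\mu_\infty=(X_\infty)_\sharp(W_\infty\mu_0)$. After changing $f^*$ on a $q\tau$-null set,
\[
f^*(\xi)=\int_My\,\sigma(\omega\cdot\xi)\,\d\mu_\infty\qquad\text{and}\qquad\sup_t\|r_t\|_{W^{1,\infty}(S)}<\infty .
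\]
\end{lemma}

\begin{proof}
The claims on $X_t$, $W_t$ and $\mu_t$ follow from \eqref{eq C1} and \eqref{eq lagrange}. The masses $\mu_t(M)$ are bounded, so the functions $f_t$ are uniformly Lipschitz and converge to the network defined by $\mu_\infty$. Since $\Risk$ is monotone, it tends to zero. The limit therefore equals $f^*$ almost everywhere for $q\tau$.
\end{proof}

\subsection{Singular Targets}

\begin{lemma}\label{lem singular}
Every element of $\A^1$ has a representative in $C^1(S)$. In case (G), an element of $\A^1$ which is invariant under all translations along some direction $e\in\R^d\setminus\{0\}$ is affine.
\end{lemma}

\begin{proof}
Great spheres are $\tau$-null, so the gradient in \eqref{eq T} is continuous by dominated convergence. If $F(x)=Tu(x,1)$ is invariant along $e$, the same reasoning shows that
\[
\nabla_xF(x)=\lim_{s\to\infty}\nabla_xF(x+se)=\int_{\{w\cdot e>0\}}u(w,b)\,w\,\d\tau,
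\]
which does not depend on $x$.
\end{proof}

In particular, the Barron targets in the experiments of \cite{WE20} are singular on $[-1,1]^d$ for $d\ge2$. They are $\sigma(x_1)$ and a multiple of $|x-x_0|-|x+x_0|$ with $0\ne x_0\in[-1,1]^d$.

\section{Two Dynamic Speed Limits}\label{sec limits}

The rate at which nearby neurons approach each other is governed by the Hessian of $g_t$. For ReLU activation, the Hessian involves the residual on a hyperplane, which the $L^2$-norm alone does not control. We interpolate with the Lipschitz bound of Lemma \ref{lem converge}.

\begin{lemma}\label{lem hessian}
For data (C), (G) or (S) and $\|r\|_{W^{1,\infty}(S)}\le L$, we have
\[
\|T(rq)\|_{W^{2,\infty}(S)}\le C\,L^{1/3}\,\|r\|^{2/3}.
\]
\end{lemma}

\begin{proof}
There is a function $\bar r\ge|r|q$ on $S$ with $\|\bar r\|_{W^{1,\infty}}\le CL$ and $\|\bar r\|_{L^2(\tau)}\le C\|r\|$. In cases (G) and (S), take $\bar r=|r|q$. In case (C), work in the coordinates $x$ and extend $|r|$ from the cube to its neighbors by even reflection. Then multiply by $\sup q$ and by a smooth cutoff which equals $1$ on the cube. The $L^2$-bound holds since $q$ is bounded below on the cube.

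Let $g=T(rq)$. When $\omega$ moves along a geodesic at unit speed, the great sphere $S\cap\omega^\perp$ moves with normal speed at most $1$. By \eqref{eq T}, the Lipschitz constant of $\nabla_zg$ on $S$ is thus at most $C\sup_\omega\int_{S\cap\omega^\perp}\bar r\,\d\mathcal H^{d-1}$. For $0<\varepsilon\le1/2$, comparison with parallel spheres and the Cauchy--Schwarz inequality give
\[
\int_{S\cap\omega^\perp}\bar r\,\d\mathcal H^{d-1}\le\frac C\varepsilon\int_{\{|\omega\cdot\xi|<\varepsilon\}}\bar r\,\d\tau+CL\varepsilon\le C\varepsilon^{-1/2}\|r\|+CL\varepsilon .
\]
Since $\|r\|\le CL$, we may choose $\varepsilon=c\,(\|r\|/L)^{2/3}$. The lower order terms are covered by \eqref{eq C1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}(a)]
Suppose that $\int\Risk^{1/3}\,\d t<\infty$. As $\Risk$ is bounded, Lemma \ref{lem converge} applies, and Lemma \ref{lem hessian} yields
\begin{equation}\label{eq bkm}
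\int_0^\infty\|g_t\|_{W^{2,\infty}(S)}\,\d t<\infty .
\end{equation}
The Lipschitz constant of $v_t$ is therefore integrable in time. By Gr\"onwall's inequality, the maps $X_t$ are bi-Lipschitz uniformly in $t$, and so is $X_\infty$. For every Borel set $B\subseteq M$, it follows that
\[
\lambda(X_\infty^{-1}B)\le C\lambda(B)\qquad\text{and}\qquad\mu_\infty(B)\le C\int_{X_\infty^{-1}B}\rho_0\,\d\lambda .
\]
Hence $\mu_\infty$ has a density $\rho_\infty$, which is bounded if $\rho_0$ is bounded. Averaging $y\rho_\infty$ over $Y$ shows that $f^*\in\A^1$, respectively $f^*\in\A^\infty$.
\end{proof}

For part (b), we cannot simply improve Lemma \ref{lem hessian}, because we have no bound on the second derivatives of the network, however smooth the target is. We estimate the average compression instead. The term which contains second derivatives of the network then has a favorable sign.

\begin{proof}[Proof of Theorem \ref{thm main}(b)]
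Suppose that $\int\Risk^{1/2}\,\d t<\infty$, and choose $f^*$ as in Lemma \ref{lem converge}. Then $r_tq$ is Lipschitz, uniformly in $t$. The infinitesimal rotations $\Omega_{ij}=\xi_i\partial_j-\xi_j\partial_i$ satisfy $\Omega_{ij}g_t=T(\Omega_{ij}(r_tq))$. Thus $g_t$ is bounded in $W^{3,\infty}(S)$, and \eqref{eq liouville} holds.

We have $\Delta=\sum_{i<j}\Omega_{ij}^2$. Applying $\Omega_{ij}$ to $\sigma(\omega\cdot\xi)$ in $\omega$ or in $\xi$ gives opposite results, so
\[
\Delta g_t(\omega)=-\int_S\nabla(r_tq)(\xi)\cdot\nabla_\xi\sigma(\omega\cdot\xi)\,\d\tau(\xi),
\]
with both gradients tangential. Integrate against $-y\mu_t$ and substitute $f_t=f^*-r_t$ to obtain
\begin{align}
-\int_My\,\Delta g_t\,\d\mu_t&=\int_S\nabla(r_tq)\cdot\nabla f_t\,\d\tau\nonumber\\
&=\int_S\nabla(r_tq)\cdot\nabla f^*\,\d\tau-\int_Sr_t\,\nabla q\cdot\nabla r_t\,\d\tau-\int_S|\nabla r_t|^2q\,\d\tau .\label{eq production}
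\end{align}
The first term equals $-\int r_t\,\Delta f^*\,q\,\d\tau$, which is at most $\|\Delta f^*\|\,\|r_t\|$. In case (G), this integration by parts creates no boundary term, since $q$ vanishes on the equator and $\nabla f^*$ is bounded. The second term is at most $C\|r_t\|$, because $|\nabla q|\le C\sqrt q$ and $|\nabla r_t|\le C$. The third term is non-positive. Hence \eqref{eq production} is at most $C\|r_t\|$.

Now consider the entropy
\[
H(t)=\int_M\rho_t\log\rho_t\,\d\lambda=\int_MW_t\left(\log\rho_0+\int_0^t\chi_s\circ X_s\,\d s\right)\d\mu_0 .
\]
Since $\log\rho_0\in L^1(\mu_0)$, we may differentiate under the integral:
\[
\dot H=\int_M2yg_t\,\rho_t\log\rho_t\,\d\lambda+c_Y\int_Myg_t\,\d\mu_t-\int_My\,\Delta g_t\,\d\mu_t .
\]
Using \eqref{eq C1}, $\mu_t(M)\le C$ and $|\rho\log\rho|\le\rho\log\rho+1$, we find that $\dot H\le C\,\Risk^{1/2}(H+2)$. By Gr\"onwall's inequality, $H$ is bounded. The densities $\rho_t$ are therefore uniformly integrable, and their weak limit $\mu_\infty$ is absolutely continuous. Thus $f^*\in\A^1$.
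\end{proof}

\begin{remark}
For data (S), the third term in \eqref{eq production} connects the two speed limits. If $f^*\in H^s(S)$ with $3/2<s<2$, the first term is at most
\[
C\|r_t\|_{H^{2-s}}\le C\|r_t\|^{s-1}\|r_t\|_{H^1}^{2-s}\le\|\nabla r_t\|^2+C\,\Risk^{1-1/s}.
\]
The same proof then gives $\int\Risk^{1-1/s}\,\d t=\infty$ for singular $f^*$ and finite entropy.
\end{remark}

\section{Examples with Optimal Rates}\label{sec examples}

In this section, the data are (S) and $f^*=f_k^*$. Split vectors as $\xi=(\xi',\xi'')\in\R^k\times\R^{d+1-k}$. Let $U,V$ be independent and uniform on the unit spheres of the two factors, so that $f^*(\xi)=\E\,\sigma(U\cdot\xi')$. We consider initializations which satisfy $a=|z|$ and are invariant under $O(k)\times O(d+1-k)$. Both properties persist, the second by uniqueness. We regard $\mu_t$ as a measure on $S$ and define $\psi\in[0,\pi/2]$ by $|\omega''|=\sin\psi$. The time index is mostly omitted.

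Split the network as $f=f^{(1)}+f^{(2)}$, and its mass as $N_1+N_2$, where
\begin{align*}
f^{(1)}(\xi)&=\int1_{\{\omega\cdot\xi>0\}}\,\omega'\cdot\xi'\,\d\mu,&N_1&=\int\cos^2\psi\,\d\mu=\int|z'|^2\,\d\pi,\\
f^{(2)}(\xi)&=\int1_{\{\omega\cdot\xi>0\}}\,\omega''\cdot\xi''\,\d\mu,&N_2&=\int\sin^2\psi\,\d\mu=\int|z''|^2\,\d\pi .
\end{align*}
The equation for $\dot z$ and the Cauchy--Schwarz inequality in $L^2(\pi)$ give
\begin{equation}\label{eq Ndot}
\tfrac12\dot N_i=\langle r,f^{(i)}\rangle,\qquad|\langle r,f^{(i)}\rangle|\le\sqrt{\D N_i},\qquad i=1,2 .
\end{equation}
Put $A=\cos\psi\,|\xi'|\,|U_1|$ and $B=\sin\psi\,|\xi''|\,|V_1|$. Averaging over the symmetry group, and in particular over the signs of $\omega'$ and $\omega''$, shows that for almost every $\xi$
\begin{equation}\label{eq AB}
f^{(1)}=\frac12\int\E\big[A1_{\{A>B\}}\big]\d\mu,\qquad f^{(2)}=\frac12\int\E\big[B1_{\{B>A\}}\big]\d\mu,\qquad f=\frac12\int\E\max\{A,B\}\,\d\mu .
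\end{equation}
Thus $f^{(1)},f^{(2)}\ge0$. Since $\max\{A,B\}=A+(B-A)_+$, we also have
\begin{equation}\label{eq h}
f=\kappa f^*+h,\qquad\kappa=\int\cos\psi\,\d\mu,\qquad h=\frac12\int\E(B-A)_+\,\d\mu,\qquad0\le h\le f^{(2)} .
\end{equation}

\begin{lemma}\label{lem loj}
There are constants $c,C>0$ and $R_*\in(0,1/e)$, depending only on $d$, such that
\begin{enumerate}
\item[(i)] $|1-N_1|+N_2\le C\,\Risk^{1/2}$,
\item[(ii)] $\D\ge c\,\Risk^2/(N_2+\Risk)$ whenever $0<\Risk\le R_*$.
\end{enumerate}
Moreover, $\Risk(t)\to0$ if $N_1(0)>0$.
\end{lemma}

\begin{proof}
By rotational symmetry and a Gaussian moment computation, there are $\alpha>0$ and $\beta=\alpha/(d+2)$ such that
\begin{equation}\label{eq moments}
\int_S\sigma(z\cdot\xi)\,\d\tau=\alpha|z|,\qquad\int_S\sigma(z\cdot\xi)\,|\xi'|^2\,\d\tau=\beta\left(k|z|+\frac{|z'|^2}{|z|}\right).
\end{equation}
Hence $\langle r,1\rangle=\alpha(1-N_1-N_2)$ and $\langle r,|\xi'|^2\rangle=\beta k(1-N_1-N_2)+\beta(1-N_1)$. This proves (i).

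Applying $z'\cdot\nabla_{z'}$ and $z''\cdot\nabla_{z''}$ to \eqref{eq moments} gives $\langle f^{(i)},1\rangle=\alpha N_i$ and
\[
\langle f^{(1)},|\xi'|^2\rangle=\beta\int\big((k+2)\cos^2\psi-\cos^4\psi\big)\,\d\mu\ge\beta N_1 .
\]
As $c_k|\xi'|^2\le f^*\le c_k$ and $f^{(i)}\ge0$, we conclude that
\begin{equation}\label{eq pairings}
cN_1\le\langle f^*,f^{(1)}\rangle\le CN_1,\qquad0\le\langle f^*,f^{(2)}\rangle\le CN_2 .
\end{equation}

By \eqref{eq AB}, both $r/f^*=1-f/f^*$ and $f^{(1)}/f^*$ are non-increasing functions of the single variable $|\xi''|/|\xi'|$. Two such functions have non-negative covariance under any probability measure, by Chebyshev's association inequality. For the measure proportional to $(f^*)^2\tau$, this reads
\begin{equation}\label{eq chebyshev}
\langle r,f^{(1)}\rangle\ge\eta\,\langle f^*,f^{(1)}\rangle,\qquad\text{where}\quad\eta=\frac{\langle r,f^*\rangle}{\|f^*\|^2}=\frac{2\Risk+\langle r,f\rangle}{\|f^*\|^2}.
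\end{equation}
If $\Risk\le1$, then \eqref{eq Ndot} and (i) imply
\begin{equation}\label{eq eta}
|\eta|\le C\big(\Risk+\sqrt\D\big).
\end{equation}
We combine these estimates with the identity $f^*-f^{(1)}=r+f^{(2)}$:
\begin{align*}
2\Risk=\langle r,f^*\rangle-\langle r,f^{(1)}\rangle-\langle r,f^{(2)}\rangle
&\le\eta\,\langle f^*,r+f^{(2)}\rangle+\sqrt{\D N_2}\\
&\le C\big(\Risk+\sqrt\D\big)\Risk^{1/2}+\sqrt{\D N_2}.
\end{align*}
For small $\Risk$, the term $C\Risk^{3/2}$ can be absorbed on the left, and (ii) follows.

Finally, $N_1$ and $N_2$ are bounded in time by (i). From \eqref{eq Ndot}, \eqref{eq pairings} and \eqref{eq chebyshev} we get $\dot N_1\ge(c\,\Risk-C'\sqrt\D)N_1$, where $C'$ may depend on $\Risk(0)$. Hence
\[
c\,t\,\Risk(t)\le c\int_0^t\Risk\,\d s\le\log\frac{N_1(t)}{N_1(0)}+C'\sqrt{t\,\Risk(0)},
\]
and $\Risk(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm sharp}(b)]
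By Lemma \ref{lem loj}, we have $\dot\Risk\le-c\,\Risk^{3/2}$ for large $t$. Thus $\Risk(t)\le C(1+t)^{-2}$.

Suppose that $\int\Risk^{1/2}\,\d t<\infty$. The limit map $X_\infty$ of Lemma \ref{lem converge} is continuous, and by symmetry it preserves the set $\{\psi=\pi/2\}$. Since $\mu_0=\tau$ has full support and $W_\infty\ge c$, the moment $N_2$ has a positive limit. This contradicts Lemma \ref{lem loj}(i).

Now let $k\ge3$. Then $U_1$ has a bounded density, so
\[
\E\big[B1_{\{B>A\}}\big]\le\sin\psi\;\min\left\{1,\frac{C\tan\psi}{|\xi'|}\right\}\le\frac{C\sin^2\psi}{|\xi'|}.
\]
As $|\xi'|^{-1}\in L^2(\tau)$, we obtain $\|f^{(2)}\|\le CN_2$. By \eqref{eq h}, the component of $r$ orthogonal to $f^*$ has norm at most $\|f^{(2)}\|$. Therefore $\|r\|\le C(N_2+|\eta|)$, and \eqref{eq Ndot} gives
\[
\frac{\d}{\d t}\frac1{N_2}\le C+C\,\frac{|\eta|}{N_2}.
\]
The function $\eta$ is integrable in time, by \eqref{eq eta} and the estimate
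\begin{equation}\label{eq dyadic}
\int_1^\infty\sqrt\D\,\d t\le\sum_{j\ge0}\sqrt{2^j\,\Risk(2^j)}<\infty .
\end{equation}
Gr\"onwall's inequality yields $N_2\ge c/(1+t)$, and Lemma \ref{lem loj}(i) completes the proof.
\end{proof}

The rate $t^{-2}$ for $f_1^*$ is caused by neurons which start far from the target and lag behind. To go faster, we place a lot of mass near the outer edge of the initial distribution, so that the last neurons keep generating a strong residual. A similar dependence on the edge of the initial data is known in the theory of coarsening \cite{NP99}.

\begin{proof}[Proof of Theorem \ref{thm sharp}(a)]
Let $k=1$ and $\ell(u)=\log^{-2}(e/u)$ for $0<u\le1$. For a small $\delta_0\in(0,1)$, let $\mu_0$ be the invariant probability measure under which $\psi=\delta_0(1-Z/2)$, where $Z\in(0,1]$ has distribution function $\ell$. Take $a=1$ and $z\sim\mu_0$. The density $\ell'(u)=2u^{-1}\log^{-3}(e/u)$ has finite entropy, so $\pi_0$ is diffuse with finite entropy. Furthermore, $\Risk(0)\le C\delta_0^2\le R_*$, and
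\begin{equation}\label{eq edge}
\mu_0(\psi\ge\delta_0-u)\ge\ell(u)\qquad\text{for }0<u\le1 .
\end{equation}
The risk stays positive, since $f_t\in\A^1$ and $f^*$ is singular. Let $t_*\in(0,\infty]$ be maximal such that $\int_0^{t_*}\Risk^{1/2}\,\d t\le1$. We work on $[0,t_*)$, where $W_t\ge c$. All constants below are independent of $\delta_0$.

\emph{Step 1: Neurons do not spread out.} Since $N_1\le\kappa\le N_1+N_2$, Lemma \ref{lem loj}(i) gives $|1-\kappa|\le C\Risk^{1/2}$. By \eqref{eq h}, we have $r\le C_0\Risk^{1/2}$ pointwise for a constant $C_0$. Hence
\[
g(z)-C_0\alpha\,\Risk^{1/2}|z|=T\big(r-C_0\Risk^{1/2}\big)(z)
\]
is concave and positively one-homogeneous. Viewing $g$ as a function of $\psi$, we obtain $\partial_\psi^2g+g\le C\Risk^{1/2}$, and so $\partial_\psi^2g\le C\Risk^{1/2}$ by \eqref{eq C1}. The angles solve $\dot\psi=\partial_\psi g$. They therefore keep their order, and their differences grow at most by a constant factor $\Lambda\ge1$ on $[0,t_*)$.

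\emph{Step 2: Two bounds on $N_2$.} Let $\delta=\delta(t)$ be the angle of the trajectory which starts at $\delta_0$. All neurons satisfy $\psi\le\delta$. Those which started within $\delta/(2\Lambda)$ of $\delta_0$ satisfy $\psi\ge\delta/2$. By \eqref{eq edge},
\begin{equation}\label{eq N lower}
N_2\ge c\,\delta^2\,\ell\big(\delta/(2\Lambda)\big).
\end{equation}
On the other hand, $B\le A$ whenever $|\xi_1|\ge\sin\psi$. The function $h$ thus vanishes outside the band $\{|\xi_1|\le\sin\delta\}$, which has measure at most $C\delta$. Moreover, $\|h\|\le\|r\|+|1-\kappa|\,\|f^*\|\le C\Risk^{1/2}$. Consequently,
\begin{equation}\label{eq N upper}
\frac\alpha2N_2\le\alpha\int(1-\cos\psi)\,\d\mu=\int_Sh\,\d\tau\le C\sqrt{\delta\,\Risk}.
\end{equation}

\emph{Step 3: Conclusion.} Together, \eqref{eq N lower} and \eqref{eq N upper} give $\delta^3\ell(\delta/(2\Lambda))^2\le C\Risk$. Either $\delta\le\Risk^{1/3}$, or $\ell(\delta/(2\Lambda))\ge c\log^{-2}(1/\Risk)$. In both cases, $\delta\le C\Risk^{1/3}\log^{4/3}(1/\Risk)$. Inserting this into \eqref{eq N upper} and Lemma \ref{lem loj}(ii), we find that
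\[
-\dot\Risk\ge c\,\Risk^{4/3}\log^{-2/3}(1/\Risk).
\]
It follows that
\[
\int_0^{t_*}\Risk^{1/2}\,\d t\le C\int_0^{\Risk(0)}u^{-5/6}\log^{2/3}(1/u)\,\d u\le\frac12
\]
if $\delta_0$ is small enough. Thus $t_*=\infty$. Integrating the differential inequality gives $t\le C\Risk^{-1/3}\log^{2/3}(1/\Risk)$, which implies the claim.
\end{proof}

\begin{remark}\label{rem bounded}
With $\ell(u)=u$, the density $\rho_0$ is bounded. The same steps give $\delta^5\le C\Risk$ and $-\dot\Risk\ge c\,\Risk^{7/5}$, hence $\Risk(t)\le Ct^{-5/2}$.
\end{remark}

\section{Discussion}\label{sec discussion}

We have shown that concentrating the neurons of a wide ReLU network takes time, even when the risk has a minimizer. For initializations of finite entropy and spherical data, the supremum of the decay exponents over singular targets is exactly $3$. For singular $H^2$-regular targets and $d\ge3$, it is exactly $2$.

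\subsection{Interpretation}

The results can be read as inverse theorems, in which a rate $\Risk(\pi_t)=O(t^{-\gamma})$ reveals the regularity of the target. For spherical data and a smooth initial density, they are summarized below. The first line is the mechanism of \cite{WE20}, combined with \eqref{eq dyadic}.
\begin{center}
\begin{tabular}{lll}
\hline
exponent & what stays bounded & consequence for the target\\
\hline
$\gamma>1$ & second moments & $f^*$ is a Barron function\\
$\gamma>2$ and $f^*\in H^2$ & entropy of the weights & $f^*\in\A^1$\\
$\gamma>3$ & distortion of the flow map & $f^*\in H^s$ for $s<\gamma(d+1)/2$\\
\hline
\end{tabular}
\end{center}
In the last regime, neurons may still travel a long way, but their total motion is a bi-Lipschitz change of variables.

The rate in Theorem \ref{thm sharp}(b) agrees with the one measured for a single neuron in \cite{WE20}. The theorem does not cover that experiment, which uses data on a cube and Gaussian outer weights.

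\subsection{Implications for Convergence Theory}

For a singular target, no estimate $\Risk\le Ct^{-\gamma}$ with $\gamma>3$ can hold uniformly in the width when the neurons are sampled from a diffuse distribution, since the estimate would pass to the mean field limit. Furthermore, the hypothesis $\int\Risk^{1/2}\,\d t<\infty$, used in \cite{GB26} for smooth activations, cannot be carried over to the usual examples of ReLU feature learning. With Gaussian data and finite entropy, it fails for every non-affine $H^2$-regular target which depends on fewer than $d$ linear coordinates.

Some questions remain open. The fast example in Theorem \ref{thm sharp}(a) has an unbounded initial density, and we have not shown that $3$ is optimal in Theorems \ref{thm cube} and \ref{thm ntk}. On the sphere, the best threshold for membership in $\A^\infty$ with bounded $\rho_0$ lies in $[5/2,3]$ by Remark \ref{rem bounded}, and the best constant in Theorem \ref{thm ntk} lies in $[2,3]$. We also do not know whether Theorem \ref{thm main}(b) holds on the cube, where \eqref{eq production} acquires a boundary term, or what happens outside the cone $|a|\le|z|$.

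\begin{thebibliography}{CCCF26}

\bibitem[Bac17]{Bac17}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[Bar93]{Bar93}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem[BKM84]{BKM84}
J.~T. Beale, T.~Kato, and A.~Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. \emph{Comm. Math. Phys.}, 94:61--66, 1984.

\bibitem[CB18]{CB18}
L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem[CCCF26]{CCCF26}
L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. \emph{arXiv:2603.01977}, 2026.

\bibitem[EMW19]{EMW19}
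W.~E, C.~Ma, and L.~Wu. Barron spaces and the compositional function spaces for neural network models. \emph{arXiv:1906.08039}, 2019.

\bibitem[GB26]{GB26}
M.~Glasgow and J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. \emph{arXiv:2605.22010}, 2026.

\bibitem[JGH18]{JGH18}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[LR26]{LR26}
Z.~Lin and P.~Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. \emph{arXiv:2609.27008}, 2026.

\bibitem[MMN18]{MMN18}
S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci.}, 115(33):E7665--E7671, 2018.

\bibitem[MMS09]{MMS09}
D.~Matthes, R.~J. McCann, and G.~Savar\'e. A family of nonlinear fourth order equations of gradient flow type. \emph{Comm. Partial Differential Equations}, 34:1352--1397, 2009.

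\bibitem[NP99]{NP99}
B.~Niethammer and R.~L. Pego. Non-self-similar behavior in the LSW theory of Ostwald ripening. \emph{J. Stat. Phys.}, 95:867--902, 1999.

\bibitem[NY25]{NY25}
S.~Na and H.~Yang. Curse of dimensionality in neural network optimization. \emph{arXiv:2502.05360}, 2025.

\bibitem[Tay11]{Tay11}
M.~E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Springer, second edition, 2011.

\bibitem[WE20]{WE20}
S.~Wojtowytsch and W.~E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. \emph{arXiv:2005.10815}, 2020.

\bibitem[Woj20]{Woj20}
S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. \emph{arXiv:2005.13530}, 2020.

\bibitem[XD23]{XD23}
W.~Xu and S.~S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{arXiv:2302.10034}, 2023.

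\bibitem[YS20]{YS20}
G.~Yehudai and O.~Shamir. Learning a single neuron with gradient methods. In \emph{COLT}, 2020.

\bibitem[ZGJ21]{ZGJ21}
M.~Zhou, R.~Ge, and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In \emph{COLT}, 2021.

\end{thebibliography}

\appendix

\section{Fast Training and the Neural Tangent Kernel}

We consider data (S), set $s_0=(d+3)/2$, and use two standard facts.

First, $T$ acts on spherical harmonics of degree $n$ by a scalar. This scalar is zero for odd $n\ge3$, and its modulus is comparable to $(1+n)^{-s_0}$ otherwise \cite[Appendix D]{Bac17}. In particular, $T:H^s\to H^{s+s_0}$ is bounded for all $s$.

Second, for integers $i,j\ge0$ with $i+j\le m$, Moser's inequality states that
\begin{equation}\label{eq moser}
\big\|\,|D^i\phi_1|\,|D^j\phi_2|\,\big\|_{L^2}\le C\big(\|\phi_1\|_{L^\infty}\|\phi_2\|_{H^m}+\|\phi_1\|_{H^m}\|\phi_2\|_{L^\infty}\big),
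\end{equation}
see \cite[Chapter 13, Section 3]{Tay11}. It carries over to $M$ by charts and by extension across $y=\pm1$.

\begin{lemma}\label{lem tame}
Let $\rho_0$ be smooth and assume \eqref{eq bkm}. Then $\sup_t\|f_t\|_{H^{s_0}}<\infty$. For every integer $m\ge1$ and $p=s_0+m$,
\[
\|f_t\|_{H^p}\le C_m\left(1+\int_0^t\|r_s\|_{H^{p-d-1}}\,\d s\right).
\]
\end{lemma}

\begin{proof}
We regard $g$ as a given coefficient in the linear equation $\partial_t\rho+v\cdot D\rho=\chi\rho$, and first assume that $g$ is smooth in $\omega$. By \eqref{eq liouville} and \eqref{eq bkm}, we have $\sup_t\|\rho_t\|_{L^\infty}\le C$.

Apply a product of at most $m$ of the fields $\Omega_{ij}$ (and $\partial_y$, if $Y=[-1,1]$) to the equation, and test with the resulting derivative of $\rho$. In the top order transport term, integrate by parts. There is no boundary term, because the first component of $v$ vanishes at $y=\pm1$. The remaining terms in the differentiated equation are bounded by sums of products
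\[
|v|\,|D^j\rho|,\qquad|D^i(Dv)|\,|D^j\rho|,\qquad|D^i\chi|\,|D^j\rho|,\qquad i+j\le m .
\]
Both $Dv$ and $\chi$ contain at most two derivatives of $g$. By \eqref{eq moser},
\[
\frac{\d}{\d t}\|\rho_t\|_{H^m}\le C\|g_t\|_{W^{2,\infty}}\|\rho_t\|_{H^m}+C\|g_t\|_{H^{m+2}}\|\rho_t\|_{L^\infty}.
\]
Gr\"onwall's inequality and \eqref{eq bkm} give $\|\rho_t\|_{H^m}\le C(1+\int_0^t\|g_s\|_{H^{m+2}}\,\d s)$.

For general $g$, mollify by averaging over small rotations. This preserves all bounds on $g$. The corresponding maps $X_t$ and weights $W_t$ converge uniformly for each $t$, so the densities converge weakly. Both estimates on $\rho_t$ pass to the limit by lower semicontinuity.

Finally, $\|f_t\|_{H^{s_0+m}}\le C\|\rho_t\|_{H^m}$ for $m\ge0$, and $\|g_s\|_{H^{m+2}}\le C\|r_s\|_{H^{m+2-s_0}}$, where $m+2-s_0=p-d-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm ntk}]
Let $\|r_t\|\le C(1+t)^{-\gamma/2}$ with $\gamma>3$. Then $\Risk^{1/3}$ is integrable, so \eqref{eq bkm} holds. Define
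\[
s_*=\sup\Big\{s\;\Big|\;\sup_t\|f_t\|_{H^s}<\infty\Big\}.
\]
Lemma \ref{lem tame} shows that $s_*\ge s_0\ge2$. For $s<s_*$, the limit $f^*$ belongs to $H^s$, and $r_t$ is bounded in $H^s$. We claim that $s_*\ge\gamma(d+1)/2$, and may assume that $s_*<\infty$.

Choose $p\in[s_*+d,\,s_*+d+1)$ such that $p-s_0$ is an integer, and put $j=p-d-1$. Then $0<j<s_*<p$. For $j<s<s_*$, interpolation between $L^2$ and $H^s$ gives
\[
\|r_t\|_{H^j}\le C(1+t)^{-\frac\gamma2(1-j/s)}.
\]
Taking $s$ close to $s_*$ and applying Lemma \ref{lem tame}, we obtain
\[
\|f_t\|_{H^p}\le C(1+t)^\nu\qquad\text{for every }\nu>\nu_*:=\max\Big\{0,\;1-\frac\gamma2\Big(1-\frac j{s_*}\Big)\Big\}.
\]
For $t\ge1$ and $0<s<p$, a second interpolation shows that
\[
\|f_{2t}-f_t\|_{H^s}\le C\,t^{-\frac\gamma2(1-s/p)+\nu s/p}.
\]
The exponent is negative if $s<\gamma p/(\gamma+2\nu)$. For such $s$, summation over dyadic times bounds $f_t$ in $H^s$. Hence
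\[
s_*(\gamma+2\nu_*)\ge\gamma p .
\]
Since $p>s_*$, this forces $\nu_*>0$. The left hand side then equals $2s_*+\gamma j$. We conclude that $2s_*\ge\gamma(p-j)=\gamma(d+1)$, which proves the first assertion.

The kernel flow is $\dot r=-Kr$ with $r_0=f^*$. By \eqref{eq liouville}, the operator $K$ is a positive multiple of $T(c_Y-\Delta)T$. Its non-zero eigenvalues are comparable to $(1+n)^{-(d+1)}$. By Theorem \ref{thm main}(a), the target lies in the range of $T$, so it has no component in the kernel of $K$. If $\Pi_n$ denotes the projection onto degree $n$, then
\[
\|e^{-tK}f^*\|^2\le\sum_{n\ge0}e^{-ct(1+n)^{-(d+1)}}\|\Pi_nf^*\|^2\le C\,t^{-2s/(d+1)}\|f^*\|_{H^s}^2 .
\]
Letting $s\uparrow\gamma(d+1)/2$ gives $\gNTK\ge\gamma$. Thus $\gMF>3$ implies $\gNTK\ge\gMF$.
\end{proof}

Conversely, suppose that the kernel flow has risk $O(t^{-\gamma})$. Evaluating at $t=N^{d+1}$ gives $\sum_{n\ge N}\|\Pi_nf^*\|^2\le CN^{-\gamma(d+1)}$, so $f^*\in H^s$ for all $s<\gamma(d+1)/2$. Since $f_1^*\notin H^{3/2}(S)$, this proves the bound $\gNTK\le3/(d+1)$ stated in the introduction.

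\end{document}
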